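# On the Information Gained by Bias-Correction in Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion, gradient tracking and exact diffusion are usually compared through the error of their current iterates. By that measure, bias-correction brings no benefit when all agents share a minimizer. An agent, however, sees its entire sequence of iterates. We ask how much this sequence reveals about the solution.

For Gaussian mean estimation we determine the answer up to absolute constants, for every network, agent, horizon and constant step-size. Exact diffusion gives an agent, in $T$ iterations, the speedup that diffusion gives in $T^2$. Gradient tracking lies in between, and on low-dimensional grids it is no better than diffusion. No stable linear time-invariant strategy with one message per iteration improves on exact diffusion by more than a constant. For general strongly convex costs, we give two conditions under which a local average collects this gain. On vertex-transitive networks they are also necessary, and they show that dimension three is critical.

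## I. Introduction

A network of $K\ge2$ agents seeks
$$w^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^K J_k(w),\qquad J_k(w)=\mathbb E\,Q(w;x_k).\tag{1}$$
At iteration $i$, agent $k$ receives a sample $x_{k,i}$, takes a stochastic gradient step of constant size $\mu$, and communicates with its neighbors to form an iterate $w_{k,i}$. The diffusion strategy has a bias governed by $b^2=\frac1K\sum_k\|\nabla J_k(w^\star)\|^2$. Exact diffusion [2], also called D² [3], and gradient tracking [4] remove this bias.

Yuan, Alghunaim, Ying and Sayed [1] examined when the correction helps under gradient noise. In their bounds on the mean-square deviation (MSD), the whole advantage of exact diffusion comes from a term proportional to $b^2$. For $b=0$ they find it similar to diffusion or worse, and their simulations suggest that gradient tracking behaves like exact diffusion.

These conclusions concern the single vector $w_{k,i}$. An agent can also process its *record* $(w_{k,1},\dots,w_{k,T})$, at no cost in data or communication. This raises a different question: *does bias-correction change how much an agent can know, even when there is no bias to correct?*

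### A. Main Results

We first study the *Gaussian model*
$$M=1,\qquad Q(w;x)=\tfrac12(w-x)^2,\qquad x_{k,i}\ \text{i.i.d. }\mathcal N(w^\star,1),\tag{2}$$
for which $b=0$. Define the *effective number of agents* $N_k$ by
$$\frac1{TN_k}=\inf_{\widehat w}\ \sup_{w^\star\in\mathbb R}\ \mathbb E\big(\widehat w(w_{k,1},\dots,w_{k,T})-w^\star\big)^2,\tag{3}$$
where the infimum is over all estimators. An isolated agent has $N_k=1$, and a fusion center has $N_k=K$.

Let $P$ be the combination matrix, $L=I-P$, and $m=\min\{T,1/\mu\}$. Theorem 1 shows that
$$N_k\asymp\frac1{[P^2\Psi(L)^{-2}]_{kk}},\qquad
\Psi(L)=\begin{cases}I+mL&\text{diffusion},\\ I+mTL^2&\text{gradient tracking},\\ I+mTL&\text{exact diffusion}.\end{cases}\tag{4}$$

This law has three implications. First, the correction step of exact diffusion acts as if the Laplacian $L$ were multiplied by the horizon $T$. With the best step-sizes, it replaces $T$ by $T^2$ on every network.

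Second, the two bias-corrected methods are not equivalent, as Table I shows. The limitations of diffusion and gradient tracking in that table cannot be overcome by any choice of constant step-size or estimator.

Third, the scale $T^2$ is the largest available. Theorem 2 shows that exact diffusion is order-optimal, at every agent of every network, among stable linear time-invariant strategies that send one message per iteration.

**Table I.** Order of the number of iterations needed for $N_k\asymp K$, with the best step-size and estimator. Grids are periodic. Logarithms are omitted for $d=4$ and $d=8$.

| Network | Diffusion | Gradient tracking | Exact diffusion |
|---|---|---|---|
| Grid, dimension $d\le4$ | $K^{2/d}$ | $K^{2/d}$ | $K^{1/d}$ |
| Grid, $4<d\le8$ | $K^{1/2}$ | $K^{2/d}$ | $K^{1/4}$ |
| Grid with $d>8$, or expander | $K^{1/2}$ | $K^{1/4}$ | $K^{1/4}$ |

We then allow heterogeneous non-quadratic costs and multiplicative noise. Theorem 4 gives two spectral conditions under which locally averaged exact diffusion reproduces the centralized error. They are necessary and sufficient on vertex-transitive networks. On grids they reduce to
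$$\mu\,K^{1/\min\{d,3\}}\to0.\tag{5}$$
The exponent saturates at $d=3$, rather than at $d=4$, because third derivatives turn fluctuations into a bias.

### B. Related Work

Let $\gamma$ denote the spectral gap of $P$. Exact diffusion is known to reach linear speedup after $\widetilde O(K/\gamma)$ iterations [5], [6]. A lower bound of the same order for diffusion with homogeneous data is given in [5], which concludes that the two methods have the same transient stage in that case. A single-loop momentum method attains $O(\sqrt{K/\gamma})$ [7]. Sample accumulation with inner loops of accelerated gossip attains $\widetilde O(\gamma^{-1/2})$ [5]; see also [8]. Those schemes are not time-invariant, so Theorem 2 does not cover them, and they are faster on well-connected networks.

The closest works on mean estimation are [9] and [10]. The first combines an accelerated dual method with iterate averaging and obtains linear speedup for $T\gtrsim K/\sqrt\gamma$. The second compares a running consensus estimate with the centralized mean. An effective number of neighbors for the current iterate of diffusion is introduced in [11]. Analyses using the full spectrum appear in [12] for diffusion and [13] for gradient tracking, and local inference is studied in [14]. These works analyze specified outputs. We know of no earlier characterization of (3), or of a separation of the three methods that holds against all estimators.

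Several ideas used below come from elsewhere:

- A node's own history is used for noiseless consensus in [15], and its view of a noisy gossip process is studied for privacy in [16].
- Iterate averaging is due to Ruppert and Polyak; see [17].
- Accelerated gossip is related to wave propagation in [18].
- The conformal map in Appendix B is the gain-margin argument of [19], applied to optimization in [20].
- Lyapunov functions with a primal-dual cross term appear in [21].
- The bias caused by third derivatives is analyzed in [22], and for diffusion in [23].

**Notation.** Variables without an agent index are stacked over the network, and $K\times K$ matrices act on them blockwise. We write $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/K$, $e_k$ for a coordinate vector, and $L^+$ for the pseudo-inverse. The delay operator is $q$, so $(qy)_i=y_{i-1}$. We set $\Delta=1-q$ and $\Delta_\mu=1-(1-\mu)q$, and also treat $q$ as a complex variable. For a random network vector, $\|y\|_{(p)}=(\mathbb E\|y\|^p)^{1/p}/\sqrt K$. In Sections II and III, the constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

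## II. Three Distributed Strategies

### A. Recursions

**Assumption 1 (Combination matrix).** The network is connected, and $P$ is symmetric, doubly stochastic and positive semi-definite. ∎

The matrix $P=(I+A)/2$ used for exact diffusion in [1] qualifies. We give all three methods the same $P$ in order to isolate the effect of the correction. The eigenvalues of $L$ are $0=\gamma_1<\gamma_2\le\dots\le\gamma_K\le1$, and $\gamma=\gamma_2$.

Let $g_i=\mathrm{col}\{\nabla Q(w_{k,i-1};x_{k,i})\}$. Each method sets $w_i=P\phi_i$, where
$$\begin{aligned}
&\text{diffusion:}&&\phi_i=w_{i-1}-\mu g_i,\\
&\text{gradient tracking:}&&\phi_i=w_{i-1}-\mu h_i,\quad h_i=Ph_{i-1}+g_i-g_{i-1},\\
&\text{exact diffusion:}&&\phi_i=\psi_i+w_{i-1}-\psi_{i-1},\quad\psi_i=w_{i-1}-\mu g_i.
\end{aligned}\tag{6}$$
These sequences, and the data, are taken to be zero for $i\le0$.

### B. Transfer Functions

**Lemma 1 (Transfer functions).** In model (2), each method satisfies $D(q,L)\phi=\mu\Delta x$, with
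$$\begin{aligned}
D_{\rm d}&=\Delta\Delta_\mu+(1-\mu)q\Delta L,\\
D_{\rm gt}&=\Delta\Delta_\mu+(2-\mu)q\Delta L+q^2L^2,\\
D_{\rm ed}&=\Delta\Delta_\mu+(1-\mu)q\Delta L+qL.
\end{aligned}\tag{7}$$
For $0<\mu\le1/2$ and $\ell\in[0,1]$, the polynomial $D(\cdot,\ell)$ has no zero in $|q|<1$.

**Proof.** Substitute $g=qP\phi-x$ into (6) and eliminate $h$ or $\psi$ to obtain (7). With $p=1-\ell$, the polynomials are
$$(1-q)(1-(1-\mu)pq),\quad 1-p(2-\mu)q+p(p-\mu)q^2,\quad 1-p(2-\mu)q+p(1-\mu)q^2.$$
Each is nonnegative at $q=\pm1$, and its $q^2$ coefficient has modulus at most one. The Schur–Cohn test gives the claim. ∎

## III. Information Held by an Agent

In model (2), an agent observes a linear function $\mathcal Mx$ of the data $x\in\mathbb R^{KT}$. The following standard fact reduces (3) to a deterministic problem.

**Lemma 2 (Variational formula).** The minimax risk of estimating $w^\star$ from $\mathcal Mx$ is the reciprocal of
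$$\min\{\|x'\|^2:\ \mathcal Mx'=\mathcal M\mathbf 1_{KT}\}.\tag{8}$$

**Proof.** The minimizer $x^\circ$ is the projection of $\mathbf 1_{KT}$ onto the row space of $\mathcal M$. Observing $\mathcal Mx$ is equivalent to observing the projection of $x$ onto that space. Its coordinate along $x^\circ$ is $\mathcal N(w^\star\|x^\circ\|,1)$. The orthogonal part is independent of this coordinate, and its law does not involve $w^\star$. The minimax risk for this normal mean is $1/\|x^\circ\|^2$, understood as infinite if $x^\circ=0$. ∎

**Theorem 1 (Information law).** Under Assumption 1, relation (4) holds for every agent $k$, every $T\ge1$ and every $0<\mu\le1/2$.

**Proof.** See Appendix A. ∎

**Remark 1 (Squaring the horizon).** For $\ell\in[0,1]$ we have $1+m\ell\lesssim1+mT\ell^2\le1+mT\ell$. At a common step-size and horizon, therefore,
$$N_k^{\rm d}\lesssim N_k^{\rm gt}\lesssim N_k^{\rm ed}.$$
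The right side of (4) increases with $m$, so any admissible $\mu\le1/T$ is order-optimal. Hence
$$\sup_\mu N_k^{\rm ed}(T)\asymp\sup_\mu N_k^{\rm d}(T^2).\tag{9}$$

**Remark 2 (Why the MSD misses the gain).** Along an eigenvector of $L$ with eigenvalue $\ell=1-p$, the steady-state variance of diffusion is $\mu^2p^2/(1-p^2(1-\mu)^2)$. That of exact diffusion is given by (26) below. Both are of order $\mu^2p^2/(\mu+\ell)$. The difference lies in the spectrum: for $\ell>0$, the transfer function of exact diffusion vanishes at zero frequency. Its disagreement noise can therefore be separated from a constant signal.

### A. Well-connected Network

Suppose $P=(I+A)/2$ with $A$ symmetric and doubly stochastic, and let $\gamma$ be bounded below. Since $[P^2]_{kk}\ge1/4$, Theorem 1 gives
$$N_k^{\rm d}\asymp\min\{K,m^2\},\qquad N_k^{\rm gt}\asymp N_k^{\rm ed}\asymp\min\{K,m^2T^2\},$$
with constants depending on the bound for $\gamma$. Here the two corrections are equally informative.

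### B. Sparsely-connected Network

**Example (Cycles and grids).** Take the periodic grid of dimension $d$, and let $L$ be its graph Laplacian divided by $8d$. Constants may now depend on $d$. The eigenvalues of $L$ are at most $1/2$. They are of order $\|j\|^2K^{-2/d}$, where $j$ ranges over a centered box of $K$ integer points.

Write $\Psi(L)=I+\Lambda L^a$, with $a\in\{1,2\}$ and $\Lambda\in\{m,mT\}$. Every function of $L$ has constant diagonal, so comparing the trace in (4) with an integral gives
$$N_k\asymp\min\{K,\ \Lambda^{d/(2a)},\ \Lambda^2\}\qquad(d\ne4a).\tag{10}$$
For $d=4a$, the lower bound loses at most a factor $\ln(2\Lambda)$. Taking $m=T$ yields Table I. ∎

One might expect an agent to do better by also storing the messages it receives. On grids this does not change the exponents.

**Lemma 3 (Larger observations).** On the grid, suppose agent $k$ also observes all data and variables held by itself and its neighbors up to time $T$. The upper bound on $N_k$ in (10) still holds.

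**Proof.** See Appendix A. ∎

### C. Optimality of Exact Diffusion

A *one-message strategy* for model (2) is a recursion
$$\phi=C(q)x-B(q)L\phi,\qquad w=P\phi,\tag{11}$$
where $B$ and $C$ are arbitrary real power series with $B(0)=0$. Each agent thus filters its own data and its past disagreements with its neighbors, with unlimited memory.

Call the strategy *stable* if the power series $1/(1+\ell B(q))$ converges in $|q|<1$ for every $\ell\in(0,1]$. This says that a perturbation of the messages does not grow exponentially, whatever the network. By Lemma 1, diffusion and exact diffusion are stable one-message strategies.

**Theorem 2 (Optimality).** Under Assumption 1, every stable one-message strategy satisfies
$$N_k\lesssim\frac1{[P^2(I+T^2L)^{-2}]_{kk}},\tag{12}$$
even if its coefficients depend on $T$ and $P$. Exact diffusion with $\mu\le1/(2T)$ attains this bound up to an absolute constant.

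**Proof.** See Appendix B. ∎

## IV. Error Dynamics for General Costs

We now return to (1) and ask how much of the gain of exact diffusion survives.

**Assumption 2 (Costs).** Each $J_k$ is twice continuously differentiable, with $0<\nu I\le\nabla^2J_k\le\delta I$. With $H_k=\nabla^2J_k(w^\star)$, it holds that $\|\nabla^2J_k(w)-H_k\|\le\kappa\|w-w^\star\|$. ∎

**Assumption 3 (Gradient noise).** The data are independent across agents and i.i.d. over time. The noise $s_{k,i}(w)=\nabla Q(w;x_{k,i})-\nabla J_k(w)$ has zero mean and satisfies
$$\mathbb E\|s_{k,i}(w^\star)\|^4\le\sigma^4,\qquad\mathbb E\|s_{k,i}(w)-s_{k,i}(w^\star)\|^4\le\beta^4\|w-w^\star\|^4.\quad∎$$

From here on, constants may depend on $\nu,\delta,\kappa,\beta,\sigma$ and on upper bounds for $\|w^\star\|$ and $b$. They do not depend on $K$, $P$ or $\mu$. We set $\alpha=\mu\nu$ and require
$$\mu\le\min\{\sqrt\gamma/(4\delta),\ \mu_0\},\tag{13}$$
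where $\mu_0\le1$ is a sufficiently small constant. The network enters through
$$\tau=\Big(K\max_k[(L^+)^2]_{kk}\Big)^{1/4},\qquad r=\frac1K\mathrm{Tr}(\mu I+L)^{-1}.\tag{14}$$
Note that $\tau^4\ge\mathrm{Tr}(L^+)^2\ge\gamma^{-2}$ and $1/2\le r\le1/\mu$. On a vertex-transitive weighted network, $\tau^4=\mathrm{Tr}(L^+)^2$.

### A. Error Dynamics

Let $V=(LP)^{1/2}$, and consider the system with input $u$,
$$v_i=y_{i-1}-\mu(\mathcal H_iy_{i-1}+u_i),\qquad y_i=Pv_i-Vz_{i-1},\qquad z_i=Vv_i+Pz_{i-1}.\tag{15}$$
The error $\widetilde w_i=w_i-\mathbf 1\otimes w^\star$ of exact diffusion follows this system. To see this, put $g^\star=\mathrm{col}\{\nabla J_k(w^\star)\}$ and
$$y_i=\widetilde w_i,\qquad v_i=\psi_i-\mathbf 1\otimes w^\star+\mu g^\star,\qquad z_0=\mu(PL^+)^{1/2}g^\star,$$
and define $z_i$ by the last equation in (15). Since $\Pi g^\star=0$, we have $Vz_0=P(v_0-y_0)$. If $Vz_{i-1}=P(v_{i-1}-y_{i-1})$, then (6) gives the middle equation in (15), and
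$$Vz_i=LPv_i+P(Pv_i-y_i)=P(v_i-y_i).$$
The middle equation therefore holds for all $i\ge1$. Also, $\Pi z_i=0$ and $\|z_0\|/\sqrt K\le b/(4\delta)$.

Let $s_i=\mathrm{col}\{s_{k,i}(w_{k,i-1})\}$. The first equation in (15) holds in two ways:

- with $u=s$ and mean-value Hessians $\nu I\le\mathcal H_i\le\delta I$;
- with the constant matrix $\mathcal H=\mathrm{diag}\{H_k\}$ and $u=s+\eta$, where $\|\eta_{k,i}\|\le\frac\kappa2\|\widetilde w_{k,i-1}\|^2$.

**Lemma 4 (Contraction and moments).** Suppose Assumptions 1–3 and (13) hold. If $u=0$, $\Pi z_t=0$, and the $\mathcal H_i$ are symmetric with $\nu I\le\mathcal H_i\le\delta I$, then for $i\ge t$,
$$\|(y_i,z_i)\|\le\sqrt{9/7}\,(1-3\alpha/8)^{i-t}\|(y_t,z_t)\|.\tag{16}$$
Moreover, exact diffusion satisfies
$$\|\widetilde w_i\|_{(4)}\lesssim\varepsilon_i:=\mu\sqrt r+(1-\alpha/8)^{\max\{i,0\}}.\tag{17}$$

**Proof.** See Appendix C. ∎

### B. Transformed Error Dynamics

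Let $\mathcal Su$ be the output $y$ of (15) with the constant matrix $\mathcal H$ and zero initial state. Let $\zeta=\mathcal Cu$ be its centralized counterpart, defined by $\Delta\zeta=-\mu\Pi(q\mathcal H\zeta+u)$ with zero past. The next identity shows that the two differ only by time differences.

**Lemma 5 (Decomposition).** With $\omega=PL^+(u+q\mathcal H\zeta)$,
$$\mathcal Su-\mathcal Cu=-\mu\Delta\omega-\mu q\Delta\,\mathcal S(\mathcal H\omega)-\Delta^2\mathcal S\omega.\tag{18}$$

**Proof.** Let $\mathcal W=L+P\Delta^2+\mu q\Delta P\mathcal H$. Eliminating $z$ from (15) shows that $\mathcal Su$ is the unique solution of $\mathcal Wy=-\mu P\Delta u$ with zero past. Since $L\zeta=0$ and $LPL^+=P-\Pi$,
$$\mathcal W(\mathcal Su-\zeta)=-\mu\Delta(P-\Pi)(u+q\mathcal H\zeta)=-\mu\Delta L\omega.$$
Hence $\mathcal W(\mathcal Su-\zeta+\mu\Delta\omega)=\mu P\Delta(\Delta^2\omega+\mu q\Delta\mathcal H\omega)$, which is (18). ∎

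## V. Mean-square Deviation of Averaged Iterates

A *window of width $n$* is a convolution $f=f'*f''$ of two probability distributions on $\{0,1,\dots\}$ with $\|\Delta f'\|_1,\|\Delta f''\|_1\le2/n$. Each factor may be uniform on at least $n$ consecutive points, or geometric with parameter $1/n$. Such a window satisfies
$$\|\Delta f\|_1\le2/n,\qquad\|\Delta^2f\|_1\le4/n^2,\qquad\|\Delta f\|_2^2\le8/n^3.\tag{19}$$
Agent $k$ reports $\widehat w_{k,i}=\sum_tf_tw_{k,i-t}$. This average is never fed back into the recursion.

Let $\bar H=\frac1K\sum_kH_k$ and $\bar S=\frac1K\sum_k\mathrm{Cov}\,s_{k,i}(w^\star)$. The benchmark is the linearized error of a fusion center,
$$c_i=(I-\mu\bar H)c_{i-1}-\frac\mu K\sum_ks_{k,i}(w^\star),\qquad c_i=0\ \ (i\le0).$$

**Theorem 3 (Distance from the centralized error).** Suppose Assumptions 1–3 and (13) hold. Let $f$ have width $n$, and set $\Gamma=(1+\mu n)\tau^2/n^2$. If $0\le i_0\le i$ and $f_t=0$ for $t>i-i_0$, then
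$$\big\|\widehat w_i-\mathbf 1\otimes(w^\star+(f*c)_i)\big\|_{(2)}\lesssim(\Gamma+\sqrt\mu)\sqrt{\frac\mu K}+(1+\Gamma)\Big(\mu^2r+(1-\alpha/8)^{i_0}\Big).\tag{20}$$
For any window of width $n$, the same bound without the last exponential holds for the limit superior as $i\to\infty$.

**Proof.** See Appendix D. ∎

Now consider a sequence of networks and problems with common constants and $\mu\to0$. We say that the averages *match the centralized error* if
$$\limsup_{i\to\infty}\frac1K\sum_k\mathbb E\|\widehat w_{k,i}-w^\star-c_i\|^2=o(\mu/K).\tag{21}$$
Their steady-state MSD is then
$$\frac\mu{2K}\mathrm{Tr}(\bar H^{-1}\bar S)+o(\mu/K).$$
This is the expression obtained in [1] for a fixed network.

**Theorem 4 (Step-size range).** Let Assumptions 1–3 hold.

(i) Suppose
$$\mu\tau\to0\qquad\text{and}\qquad K\mu^3r^2\to0.\tag{22}$$
Then (21) holds for two geometric factors with $n=\lceil\sqrt{\tau/\mu}\rceil$.

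(ii) Suppose $K\ge3$ and $\mathrm{Tr}P\ge K/2$. There are two fixed scalar problems with the following property. If (21) holds for both, using probability weights with delay $\sum_ttf_t\le1/\mu$, then $\mu^4\mathrm{Tr}(L^+)^2\to0$ and $K\mu^3r^2\to0$.

**Proof.** See Appendix E. ∎

The trace condition holds for $P=(I+A)/2$. The delay condition says that averaging does not slow adaptation by more than a constant factor, and the window in (i) eventually satisfies it.

**Remark 3 (Critical dimension).** On grids, $\tau\asymp K^{1/d}$ for $d\le3$, and $\tau^4\lesssim K\ln K$ for $d\ge4$. The quantity $r-1/(K\mu)$ is $O(\mu^{-1/2})$ for $d=1$, $O(\ln(1/\mu))$ for $d=2$, and $O(1)$ for $d\ge3$. Thus (22) is equivalent to (5). The resulting limit $\mu\ll K^{-1/3}$ is proved for averages in steady state. Unlike Theorem 1, it is not a statement about all estimators.

**Corollary 1 (Finite horizon).** Fix $\theta\in(0,1/3)$. Set $n=\lfloor\theta T\rfloor$ and $\mu=24\ln T/(\nu n)$, and let $f$ be the convolution of the uniform distributions on $\{0,\dots,n-1\}$ and $\{0,\dots,T-2n-1\}$. If $T\to\infty$, $\mu\tau\to0$ and $KT\mu^4r^2\to0$, then
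$$\frac1K\sum_k\mathbb E\|\widehat w_{k,T}-w^\star\|^2\le\frac{\mathrm{Tr}(\bar H^{-1}\bar S\bar H^{-1})+o(1)}{(1-2\theta)KT}.\tag{23}$$

**Proof.** See Appendix E. ∎

Up to the factor $1-2\theta$, this is the Polyak–Ruppert variance for the pooled $KT$ samples. On any network, $\tau\le K^{1/4}\gamma^{-1/2}$ and $r\le1/(K\mu)+(\mu\gamma)^{-1/2}$. As $K\to\infty$, it therefore suffices that $T\ge\sqrt{K/\gamma}\,\ln^2(K/\gamma)$. On grids, $T\ge K^{1/\min\{d,3\}}\ln^2K$ suffices. This is polynomially shorter than the single-loop transient times of [5]–[7] in every dimension, although those results do not require Lipschitz Hessians or fourth moments.

## Appendix A: Proof of Theorem 1 and Lemma 3

**Upper bound on $N_k$.** Let $U$ be the unit step, with $U_i=1$ for $i\ge1$. For $\chi\in\mathbb R^K$, consider the deterministic data
$$x'=D(q,L)(\Delta\Delta_\mu)^{-1}U\chi.\tag{24}$$
By Lemma 1, they produce $\phi=\mu\Delta_\mu^{-1}U\chi$. The choice $\chi=\mathbf 1$ gives the all-one data. Any $\chi$ with $(P\chi)_k=1$ therefore gives agent $k$ the same record as the all-one data.

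For $i\le T$, the entries of $\Delta_\mu^{-1}U$ lie in $[0,m]$, and those of $(\Delta\Delta_\mu)^{-1}U$ lie in $[0,mT]$. Insert (7) into (24) and diagonalize $L$. For gradient tracking, also use $2m\ell\le1+mT\ell^2$. In all three cases we obtain $\|x'_i\|\lesssim\|\Psi(L)\chi\|$. Lemma 2 gives
$$N_k\lesssim\|\Psi(L)\chi\|^2.\tag{25}$$
The vector $\chi=\Psi(L)^{-2}Pe_k/[P^2\Psi(L)^{-2}]_{kk}$ satisfies $(P\chi)_k=1$ and yields the upper bound in (4).

**Lower bound on $N_k$.** Set $\rho=1-1/(2T)$. At $q=\rho$ we have $\Delta=1/(2T)$ and $\Delta_\mu\ge1/(2m)$. All terms in (7) are nonnegative there, so
$$D(\rho,\ell)\ge\frac{\Psi(\ell)}{8mT}.$$
For $|q|=\rho$, let $\Omega=|1-q|/(1-\rho)\ge1$. By Lemma 1, $D(q,\ell)=(1-z_1q)(1-z_2q)$ with $|z_j|\le1$. Since $|1-z_jq|\ge1-\rho$,
$$|1-z_j\rho|\le|1-z_jq|+|q-\rho|\le3\Omega\,|1-z_jq|.$$
Hence $|D(q,\ell)|\ge D(\rho,\ell)/(9\Omega^2)$. With $p=1-\ell$, the transfer function $G=\mu p\Delta/D$ from $x$ to $w$ satisfies
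$$|G(q,\ell)|\le36\,\mu mp\,\Omega^3/\Psi(\ell).$$

Define weights by $F(q)=\sum_tf_tq^t=\big((1-\rho)/(1-\rho q)\big)^4$. Since $|1-\rho q|\ge\rho|1-q|$, we have $|F|\le16\Omega^{-4}$ on the circle. The mean of $\Omega^{-2}$ over the circle is $(1-\rho)/(1+\rho)\le1/(2T)$. Write $FG=\sum_tR_t(\ell)q^t$. Parseval's identity and $\rho^T\ge1/2$ give
$$\sum_{t<T}R_t(\ell)^2\le4\sum_tR_t(\ell)^2\rho^{2t}\lesssim\frac{\mu^2m^2p^2}{T\,\Psi(\ell)^2}.$$
The statistic $Y=\sum_{t<T}f_tw_{k,T-t}$ therefore has variance
$$\sum_{t<T}[R_t(L)^2]_{kk}\lesssim\frac{\mu^2m^2}T[P^2\Psi(L)^{-2}]_{kk}.$$

Its mean is $w^\star Y_0$, where $Y_0=\sum_{t<T}f_t(1-(1-\mu)^{T-t})$. From $f_t=(2T)^{-4}\binom{t+3}3\rho^t$ we get $\sum_{t\le T/2}f_t\gtrsim1$. For those $t$, we have $1-(1-\mu)^{T-t}\ge1-e^{-\mu T/2}\gtrsim\mu m$. Thus $Y_0\gtrsim\mu m$, and the unbiased estimator $Y/Y_0$ proves the lower bound in (4).

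**Proof of Lemma 3.** Suppose $\chi=1$ within three hops of $k$. The data (24), and all variables in (6), then agree within one hop of $k$ with those generated by the all-one data. Hence (25) holds for the larger observation.

For $R\ge3$, take $\chi$ to be a fixed smooth cutoff rescaled to equal one on the cube of radius $R$ about $k$ and zero outside radius $2R$. If that cube does not fit in the grid, take $\chi=\mathbf 1$. In either case, $\chi$ and $L^a\chi$ have $O(R^d)$ nonzero entries, and $\|L^a\chi\|_\infty\lesssim R^{-2a}$. Therefore
$$N_k\lesssim R^d(1+\Lambda R^{-2a})^2.$$
The choices $R=3\Lambda^{1/(2a)}$ and $R=3$, together with $N_k\le K$, give the claim. ∎

## Appendix B: Proof of Theorem 2

Stability at $\ell=1$ shows that $B$ extends meromorphically to the unit disc. Stability for all $\ell\in(0,1]$ shows that $B$ omits every value in $(-\infty,-1]$. It has no pole, because near a pole it would take all sufficiently large values.

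The map $z\mapsto4z/(1-z)^2$ sends the disc conformally onto $\mathbb C\setminus(-\infty,-1]$. Since $B(0)=0$, the Schwarz lemma gives
$$|B(q)|\le\frac{4|q|}{(1-|q|)^2}.$$
In particular, $|B|\le16T^2$ on $|q|=\rho=1-1/(2T)$. By Parseval's identity,
$$\sum_{i\le T}(B(q)U)_i^2\le\rho^{-2T}\,\frac{(16T^2)^2}{1-\rho^2}\lesssim T^5.$$

The data $x'=(I+B(q)L)U\chi$ produce $\phi=C(q)U\chi$ in (11). If $(P\chi)_k=1$, they give agent $k$ the same record as the all-one data. Moreover,
$$\sum_{i\le T}\|x'_i\|^2\lesssim T\|\chi\|^2+T^5\|L\chi\|^2\le T\|(I+T^2L)\chi\|^2.$$
Lemma 2 and the choice of $\chi$ following (25) prove (12). Theorem 1 with $m=T$ shows that exact diffusion attains it. ∎

## Appendix C: Proof of Lemma 4

**Contraction.** Define
$$\Phi(y,z)=\|y\|^2+\|z\|^2+\alpha\langle y,(L^+)^{1/2}z\rangle.$$
Since $\alpha\le\sqrt\gamma/4$, this lies between $7/8$ and $9/8$ times $\|y\|^2+\|z\|^2$.

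Consider a scalar mode with eigenvalue $\ell>0$, and put $p=1-\ell$. The last two equations in (15) map $(v,z)$ to a state with
$$\Phi^+=p\Big[v^2+z^2+\alpha\sqrt p\,(v^2-z^2)+\alpha(1-2\ell)vz/\sqrt\ell\Big].$$
Using $0\le1-p^{3/2}\le3\ell/2$, we obtain
$$\begin{aligned}
&(1+\alpha)v^2+(1-\alpha)z^2+\alpha vz/\sqrt\ell-\Phi^+\\
&\quad=\big(\ell+\alpha(1-p^{3/2})\big)v^2+\big(\ell-\alpha(1-p^{3/2})\big)z^2+\alpha(3-2\ell)\sqrt\ell\,vz\\
&\quad\ge\ell\big(v^2+\tfrac58z^2-\tfrac34|vz|\big)\ge0.
\end{aligned}$$
For $\ell=0$ we have $z=0$ and $\Phi^+=v^2$. Summing over modes gives
$$\Phi^+\le(1+\alpha)\|v\|^2+(1-\alpha)\|z\|^2+\alpha\langle v,(L^+)^{1/2}z\rangle.$$
Now $v=(I-\mu\mathcal H_i)y$, so $(1+\alpha)\|v\|^2\le(1-\alpha)\|y\|^2$. By (13), replacing $v$ by $y$ in the inner product costs at most $\frac\alpha4\|y\|\|z\|$. Hence
$$\Phi^+\le\Phi-\tfrac{7\alpha}8(\|y\|^2+\|z\|^2)\le(1-3\alpha/8)^2\Phi,$$
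which proves (16).

**Two consequences.** Call a positive sequence $(a_i)$ *slow* if $a_{i-t}\le(1-\alpha/4)^{-t}a_i$ for all $t\ge0$. Constants, $\varepsilon_i$, $\varepsilon_i^2$, and their sums are slow. The input enters (15) through $-\mu(Pu_i,Vu_i)$, whose norm is at most $\mu\|u_i\|$. Summing (16) gives the following bounds for zero initial state and slow $(a_i)$.

- **(G1)** If $\|u_i\|_{(p)}\le a_i$, then $\|y_i\|_{(p)}\lesssim a_i$. This holds for random $\mathcal H_i$, since (16) is pathwise. For constant $a_i=a$, the bound is $4a/\nu$.
- **(G2)** If $\mathcal H_i$ is deterministic and $u$ is a martingale difference sequence with $\|u_i\|_{(2)}\le a_i$, then orthogonality gives $\|y_i\|_{(2)}\lesssim\sqrt\mu\,a_i$.

The same bounds hold for $\mathcal C$, with $\Pi u$ in place of $u$.

**Fourth moments.** Let $\xi$ be the output of (15) with $\mathcal H_i=\nu I$, input $s$ and zero initial state. Then $\xi_i=-\mu\sum_tG_t(L)s_{i-t}$, where
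$$\sum_tG_t(\ell)q^t=\frac{p(1-q)}{1-p(2-\alpha)q+p(1-\alpha)q^2}.$$
The Yule–Walker equations for a second-order autoregression give
$$\sum_tG_t(\ell)^2=\frac{2p^2}{(\ell+p\alpha)(1+p(3-2\alpha))}\in\Big[\frac{p^2}{2(\ell+\alpha)},\ \frac1{\ell+\alpha}\Big].\tag{26}$$
For $\ell=0$, the same formula follows by summing a geometric series. By (16), we also have $\|G_t(L)\|\lesssim(1-3\alpha/8)^t$.

Let $X,X'$ be random vectors with $L^4$ norms $a,a'$ and $\mathbb E[X'\mid X]=0$. Expanding the fourth power gives
$$\mathbb E\|X+X'\|^4\le a^4+6a^2a'^2+4aa'^3+a'^4\le(a^2+4a'^2)^2.$$
The squared $L^4$ norm of a martingale is therefore at most four times the sum of those of its increments. Apply this across agents, conditionally on the past, and then across time. With Assumption 3 we obtain
$$\|\xi_i\|_{(4)}^2\lesssim\mu^2\sum_{t<i}\Big(\tfrac1K\mathrm{Tr}\,G_t(L)^2+\|G_t(L)\|^2\|\widetilde w_{i-t-1}\|_{(4)}^2\Big).$$

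Fix $j$ and let $Z=\max_{0\le i\le j}\|\widetilde w_i\|_{(4)}/\varepsilon_i$, which is finite. By (26) and slowness, $\|\xi_i\|_{(4)}\lesssim(1+\sqrt\mu Z)\varepsilon_i$ for $i\le j$. The difference $\widetilde w-\xi$ follows (15) with the mean-value Hessians, the original initial state, and input $(\mathcal H_i-\nu I)\xi_{i-1}$. Then (16) and (G1) give $Z\lesssim1+\sqrt\mu Z$. For small enough $\mu_0$, this implies $Z\lesssim1$ uniformly in $j$, which is (17). ∎

## Appendix D: Proof of Theorem 3

We have $\widetilde w=y^0+\mathcal S(s+\eta)$, where $y^0$ is the free response, extended by $y^0_i=\widetilde w_0$ for $i<0$. By (16), its contribution to (20) is $O((1-\alpha/8)^{i_0})$.

Since $\varepsilon_i\le2$, Lemma 4 gives $\|s_i\|_{(2)}\lesssim1$. The noises are conditionally independent across agents, so
$$\|\Pi s_i\|_{(2)}\lesssim K^{-1/2},\qquad\|L^+s_i\|_{(2)}\lesssim\tau^2K^{-1/2}.$$
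Each column of $\Pi$ has norm $K^{-1/2}$, and each column of $L^+$ has norm at most $\tau^2K^{-1/2}$. Since $\sum_k\|\eta_{k,i}\|\le\frac\kappa2\|\widetilde w_{i-1}\|^2$, the triangle inequality and (17) give
$$\|\Pi\eta_i\|_{(2)}\lesssim\varepsilon_i^2,\qquad\|L^+\eta_i\|_{(2)}\lesssim\tau^2\varepsilon_i^2.$$
By (G1) and (G2), the sequence $\zeta=\mathcal C(s+\eta)$ satisfies
$$\|\zeta_i\|_{(2)}\lesssim a_i:=\sqrt{\mu/K}+\varepsilon_i^2.$$
The same argument, applied to the differences $s_{k,i}(w_{k,i-1})-s_{k,i}(w^\star)$, gives
$$\|\zeta_i-\mathbf 1\otimes c_i\|_{(2)}\lesssim\varepsilon_i\sqrt{\mu/K}+\varepsilon_i^2.\tag{27}$$

Convolving (18) with $f$ moves the differences onto the window:
$$f*(\mathcal Su-\zeta)=-\mu(\Delta f)*\omega-\mu(q\Delta f)*\mathcal S(\mathcal H\omega)-(\Delta^2f)*\mathcal S\omega.\tag{28}$$
At time $i$, these convolutions involve only indices at least $i_0-2$, where the envelope is $O(a_{i_0})$. Split $\omega$ into two parts.

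The part $PL^+(\eta+q\mathcal H\zeta)$ has norm $O(\tau^2a_i)$, because $\|L^+\|\le\tau^2$. By (19) and (G1), its contribution to (28) is at most a constant times
$$(\mu/n+1/n^2)\,\tau^2a_{i_0}=\Gamma a_{i_0}.$$

The part $PL^+s$ is a martingale difference sequence. Use orthogonality in the first term of (28) and (G2) in the other two. Its contribution is at most a constant times
$$\Big(\frac\mu{n^{3/2}}+\frac{\mu^{3/2}}n+\frac{\mu^{1/2}}{n^2}\Big)\frac{\tau^2}{\sqrt K}\lesssim\Gamma\sqrt{\frac\mu K}.$$

Adding (27) and using $\mu\sqrt r\le\sqrt\mu$ proves (20). For a window of infinite support, the envelopes are bounded and convergent, and the weights are summable. Dominated convergence then gives the limit superior. ∎

## Appendix E: Proof of Theorem 4 and Corollary 1

**Sufficiency.** Since $\tau\ge\gamma^{-1/2}$, condition (13) eventually holds. The chosen width gives $\mu n\to0$ and $\Gamma\lesssim\mu\tau\to0$. By (22), the steady-state bound in (20) is $o(\sqrt{\mu/K})$.

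The limiting covariance $\Sigma$ of $c_i$ satisfies
$$\mathrm{Tr}\,\Sigma=\frac\mu K\mathrm{Tr}\big((2\bar H-\mu\bar H^2)^{-1}\bar S\big)=\frac\mu{2K}\mathrm{Tr}(\bar H^{-1}\bar S)+O(\mu^2/K).$$
Also,
$$\lim_{i\to\infty}\mathbb E\|c_i-c_{i-t}\|^2=2\,\mathrm{Tr}\big((I-(I-\mu\bar H)^t)\Sigma\big)\le2\mu\delta t\,\mathrm{Tr}\,\Sigma.$$
The window has delay $2(n-1)$. By Jensen's inequality, $f*c-c$ has steady-state mean square $O(\mu n\cdot\mu/K)=o(\mu/K)$. This proves (21).

**Necessity of the first condition.** Take model (2) with $w^\star=0$, and let $p_j=1-\gamma_j$. For $q=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\mu/2$, the delay condition gives $|\sum_tf_tq^t|\ge1/2$. On the same arc, $|\Delta|\asymp|\vartheta|$ and $|D_{\rm ed}(q,\gamma_j)|\lesssim\mu^2+\gamma_j$. Integrating over the arc shows that mode $j\ge2$ of $\widehat w$ has steady-state variance at least a constant times $\mu^5p_j^2/(\mu^2+\gamma_j)^2$.

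These modes are orthogonal to $\mathbf 1c_i$, so (21) implies
$$\sum_{j\ge2}p_j^2\,\frac{\mu^4}{(\mu^2+\gamma_j)^2}\to0.$$
Both factors are non-increasing in $j$, and the average of $p_2,\dots,p_K$ is at least $1/4$. By Chebyshev's sum inequality, the sum also tends to zero without the factors $p_j^2$. Hence $\mu^2/\gamma\to0$, and then $\mu^4\mathrm{Tr}(L^+)^2\to0$. In particular, (13) eventually holds.

**Necessity of the second condition.** Let $\varphi(w)=\sqrt{1+w^2}-1$. Give every agent additive standard Gaussian gradient noise and the cost with derivative
$$J_k'(w)=w+\tfrac1{32}\big(w+\varphi(w)\big).$$
Then $w^\star=0$, $b=0$, and the assumptions hold with $\nu=1$ and $\delta=17/16$.

Let $\xi$ be the Gaussian process defined in Appendix C. The quantity $\|\xi_i\|_{(2)}^2$ increases to a limit $v_\infty$. By (26) and Chebyshev's sum inequality, $v_\infty\ge\mu^2r/8$, and each $\xi_{k,i}$ has variance at most $\mu\le1$.

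The difference $w-\xi$ follows (15) with zero initial state, the difference quotients of $J_k'$ as Hessians, and input $(\xi_{i-1}+\varphi(\xi_{i-1}))/32$. This input is bounded entrywise by $|\xi_{i-1}|/16$. Thus (G1) gives
$$\|w_i-\xi_i\|_{(2)}\le\sqrt{v_\infty}/4.$$

For a centered Gaussian $X$ of variance at most one, the bound $\varphi(X)\ge X^2/(2+|X|)$ and the Cauchy–Schwarz inequality give
$$\mathbb E\varphi(X)\ge\frac{(\mathbb EX^2)^2}{2\mathbb EX^2+\mathbb E|X|^3}\ge\frac{\mathbb EX^2}4.$$
The function $\sqrt\varphi$ is 1-Lipschitz. Therefore
$$\liminf_{i\to\infty}\Big(\frac1K\sum_k\mathbb E\varphi(w_{k,i})\Big)^{1/2}\ge\frac{\sqrt{v_\infty}}2-\frac{\sqrt{v_\infty}}4=\frac{\sqrt{v_\infty}}4.$$

The network mean $\bar w_i=\frac1K\sum_kw_{k,i}$ satisfies
$$\mathbb E\bar w_i=\Big(1-\frac{33\mu}{32}\Big)\mathbb E\bar w_{i-1}-\frac\mu{32K}\sum_k\mathbb E\varphi(w_{k,i-1}).$$
It follows that $\limsup_i\mathbb E\bar w_i\le-v_\infty/528$. This sequence is bounded, so averaging preserves the inequality. Since $\mathbb Ec_i=0$, Jensen's inequality shows that the left side of (21) is at least $(v_\infty/528)^2\gtrsim\mu^4r^2$. Hence $K\mu^3r^2\to0$.

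**Proof of Corollary 1.** Along an eigenvector of $\bar H$ with eigenvalue $\lambda$, the sequence $c$ is obtained from the averaged noise by a filter of $\ell^1$ norm $1/\lambda$. Young's inequality and $\|f\|_2^2\le1/(T-2n)$ give
$$\mathbb E\|(f*c)_T\|^2\le\frac{\mathrm{Tr}(\bar H^{-1}\bar S\bar H^{-1})}{(1-2\theta)KT}.$$

Apply Theorem 3 with $i=T$ and $i_0=n$, and multiply (20) by $\sqrt{KT}$. Since $\mu n\to\infty$, we have $\Gamma\lesssim(\mu\tau)^2/(\mu n)$, so $\Gamma\sqrt{\mu T}\to0$. The terms $\mu\sqrt T$ and $\mu^2r\sqrt{KT}$ also tend to zero. Finally, $(1-\alpha/8)^n\le T^{-3}$, while $KT\mu^4r^2\to0$ and $r\ge1/2$ imply $K=o(T^3)$. The remainder is thus $o((KT)^{-1/2})$, which proves (23). ∎
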